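# Honesty of the Two-Step Stein Confidence Set by a Reflection Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Li and Zhou (2019) use projection and shrinkage to build a confidence set for the mean in high-dimensional regression, and show that it is honest over the full parameter space. The difficulty lies in a theorem they quote from Li (1989): Stein's risk estimate tracks the loss of the Stein estimator uniformly in the mean. We give a short, self-contained proof. The error of the risk estimate factors as one inner product, and a reflection bounds it by a random variable whose law does not depend on the mean. Honesty then follows from the central limit theorem for a single $\chi^2$ variable. The same bound gives finite-sample coverage, also simultaneously over many candidate sets. The formula for the expected diameter in the original theorem interchanges an expectation and a maximum; we prove the corrected formula and bound the difference.

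*Keywords*: adaptive confidence set, honesty, loss estimation, pivot, Stein estimate.

## 1 Introduction

We study the linear model
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\sigma^2\mathbf I_n),\tag{1.1}$$
with a fixed design $X\in\mathbb R^{n\times p}$, a known $\sigma$, and $p$ possibly much larger than $n$. A confidence set $\widehat C$ for $\mu=X\beta$ is *honest* at level $1-\alpha$ if
$$\liminf_{n\to\infty}\ \inf_{\beta\in\mathbb R^p}\mathbb P_\beta\{X\beta\in\widehat C\}\ge 1-\alpha.\tag{1.2}$$

Such sets were first developed in nonparametric regression (Li 1989; Baraud 2004; Cai and Low 2006; Robins and van der Vaart 2006). When the mean is unrestricted, their normalized diameter cannot shrink faster than $n^{-1/4}$ (Li 1989). Zhou, Li and Zhou (2019), henceforth ZLZ, attain this rate for suitably sparse $\beta$ in (1.1). They project $y$ onto the span of some selected columns and apply Stein shrinkage to the residual. Their main theorem, Theorem 1, states that the resulting ellipsoid satisfies (1.2) and gives its expected squared diameter.

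The projection step is an exact $\chi^2$ calculation. For the shrinkage step, ZLZ invoke Theorem 3.1 of Li (1989). In the case they need, $y=\mu+\varepsilon\sim\mathcal N_d(\mu,\mathbf I_d)$ and $B=d/\|y\|^2$, and the theorem says that
$$\Delta=\|(1-B)y-\mu\|^2-d(1-B)$$
is $O_p(\sqrt d)$ uniformly in $\mu\in\mathbb R^d$. The classical argument expands $\Delta$, bounds the random denominator from below, and compares each term of the numerator with $d+\|\mu\|^2$.

Our proof removes $\mu$ before any probability is estimated. If a vector $u$ satisfies $\langle u,y\rangle=\langle u,\varepsilon\rangle=d$, then
$$\Delta=\langle \varepsilon-u,\ \varepsilon-2By\rangle,\qquad \|u-2By\|=\|u\|.\tag{1.3}$$
The second identity holds because $u-2By$ is the mirror image of $u$ in the hyperplane $y^\perp$. A multiple of the component of $\varepsilon$ orthogonal to $\mu$ is such a vector. The Cauchy–Schwarz inequality then bounds $|\Delta|$ by a pivot, so uniformity in $\mu$ needs no argument.

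Splitting the noise along and across the mean is an old device (Stein 1956, 1962). The closest use of it that we know is by Brown and Zhao (2012), who motivate the shrinkage factor by dropping a perpendicular from $\mu$ to the line through a typical observation. Apart from their use of $d-1$ for $d$, their picture is the case $u=\varepsilon$ of (1.3). We have not found the factorization (1.3), or the resulting pivot, in earlier work.

Section 2 states the results. We prove the honesty assertion of ZLZ's Theorem 1 under its original hypotheses. Its diameter formula is false as printed, and we prove it in corrected form. We also treat their theorems on adaptation and on multiple candidate sets. Section 3 compares our proof with earlier ones, and Section 4 discusses its limits. All proofs are in the Appendix, where the first two together prove the main theorem.

References to ZLZ follow the arXiv version of February 2019; we have not compared it with the journal version. We write $\chi^2_{k,\alpha}$ for the $1-\alpha$ quantile of $\chi^2_k$, with $\chi^2_{0,\alpha}=0$. The noncentral variable $\chi^2_d(\rho)$ has mean $d+\rho$ and variance $2d+4\rho$. Finally, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$.

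## 2 Two-step Stein method

### 2.1 Preliminaries on Stein estimation

In this subsection $y=\mu+\varepsilon\sim\mathcal N_d(\mu,\sigma^2\mathbf I_d)$ with $d\ge2$. Put
$$B=\frac{d\sigma^2}{\|y\|^2},\qquad \hat\mu=(1-B)y,\qquad \hat L=1-B,\qquad \Delta=\frac{\|\hat\mu-\mu\|^2}{\sigma^2}-d\hat L.\tag{2.1}$$
Call a constant $c>0$ *valid at level $\alpha$* if
$$\limsup_{d\to\infty}\ \sup_{\mu\in\mathbb R^d}\mathbb P_\mu\{|\Delta|>c\sqrt d\}\le\alpha.\tag{2.2}$$
For shrinkage toward zero, this is the property that defines the constant $c_s(\alpha)$ of ZLZ. They quote its existence from Li (1989). We prove it directly.

**Lemma 1.** *For every $\mu\in\mathbb R^d$ there are independent variables $Z\sim\mathcal N(0,1)$ and $S\sim\chi^2_{d-1}$ such that, almost surely,*
$$|\Delta|\le T_d:=R\Big(R+\frac{d}{\sqrt S}\Big),\qquad\text{where}\quad R=\Big(Z^2+\frac{(S-d)^2}{S}\Big)^{1/2}.\tag{2.3}$$
*Consequently, $2\sqrt{\log(1/\alpha)}$ is valid at level $\alpha$ for every $\alpha\in(0,1)$.*

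### 2.2 Method of construction

The following construction is due to ZLZ. Return to model (1.1), and let $A\subseteq\{1,\dots,p\}$ be independent of $(y,X)$. We condition on $A$ and treat it as fixed. Let $X_A$ consist of the columns indexed by $A$, let $P_A$ project onto their span, and write
$$k=\operatorname{rank}(X_A),\quad d=n-k,\quad P_A^\perp=\mathbf I_n-P_A,\quad y_\perp=P_A^\perp y,\quad \mu_\perp=P_A^\perp\mu.$$
Take $c_1,c_2>1$, and let $c=c_s(\alpha/2)$ be any constant valid at level $\alpha/2$. By Lemma 1, one choice is $c=2\sqrt{\log(2/\alpha)}$.

*Step 1: Projection.* Set
$$\hat\mu_A=P_Ay,\qquad r_A^2=c_1\sigma^2\chi^2_{k,\alpha/2}/n.$$

*Step 2: Shrinkage.* With $B=d\sigma^2/\|y_\perp\|^2$ and $\hat L=1-B$, set
$$\hat\mu_\perp=(1-B)y_\perp,\qquad q=c_2\sigma^2\big(d\hat L+c\sqrt d\big)/n,\qquad r_\perp^2=q_+ .$$

The confidence set is
$$\widehat C=\left\{\nu\in\mathbb R^n:\ \frac{\|P_A\nu-\hat\mu_A\|^2}{nr_A^2}+\frac{\|P_A^\perp\nu-\hat\mu_\perp\|^2}{nr_\perp^2}\le1\right\},\tag{2.4}$$
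and its normalized diameter is $|\widehat C|=2(r_A\vee r_\perp)$. ZLZ write $r_\perp^2=q$. Since $q$ can be negative, we take its positive part, and read $0/0=0$ and $a/0=\infty$ for $a>0$. In either notation $|\widehat C|^2=4(r_A^2\vee q)$.

**Theorem 1.** *Let $1/c_1+1/c_2=1$, let $A$ be independent of $(y,X)$, and let $d=n-k\to\infty$. Then $\widehat C$ satisfies (1.2). Moreover, with $\rho=\|\mu_\perp\|^2/\sigma^2$,*
$$\mathbb E|\widehat C|^2=4\sigma^2\,\mathbb E\max\left\{c_1\frac{\chi^2_{k,\alpha/2}}{n},\ c_2\frac dn\Big(1-\frac{d}{\chi^2_d(\rho)}+\frac{c}{\sqrt d}\Big)\right\}.\tag{2.5}$$

*Remark 1.* If $c\sqrt d$ is replaced by the $1-\alpha/2$ quantile of $T_d$, the same proof gives coverage at least $1-\alpha$ for every $\beta$ and every $n\ge k+2$.

In their equation (2.14), ZLZ state that $\mathbb E|\widehat C|^2$ equals
$$D:=4\sigma^2\max\left\{c_1\frac{\chi^2_{k,\alpha/2}}{n},\ c_2\frac dn\Big(1-\mathbb E\frac{d}{\chi^2_d(\rho)}+\frac{c}{\sqrt d}\Big)\right\},$$
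with the expectation inside the maximum. The next lemma shows how much of this is true. It is not needed for Theorem 1.

**Lemma 2.** *Let $d\ge10$ and $\bar q=c_2\sigma^2(d+c\sqrt d)/n$. Then*
$$D\le\mathbb E|\widehat C|^2\le D+10c_2\sigma^2\sqrt d/n,$$
*and the first inequality is an equality if and only if $r_A^2\ge\bar q$.*

For example, the printed equality fails for all large $n$ when $k=1$ and $c_1=c_2=2$. The uniform bound that ZLZ deduce from it, $\mathbb E|\widehat C|^2\le4(r_A^2\vee\bar q)$, is unaffected because $q\le\bar q$.

### 2.3 Adaptation of the diameter

Now hold $\alpha,\sigma,c,c_1,c_2$ fixed.

**Theorem 2.** *There is a constant $K$, depending only on these quantities, such that for all $\beta$*
$$\mathbb E|\widehat C|^2\le K\,\frac{k+\sqrt n+\|\mu_\perp\|^2}{n}.\tag{2.6}$$
*Suppose also that $\|Xv\|^2\le c^*n\|v\|^2$ whenever $v$ has at most $s^*$ nonzero entries, where $s^*\ge|\operatorname{supp}(\beta)\cap A^c|$ and $c^*=O(1)$. Then*
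$$|\widehat C|=O_p\Big\{\big(n^{-1/4}+\|\beta_{A^c}\|\big)\vee\sqrt{k/n}\Big\}.\tag{2.7}$$
*Both bounds remain true when $\hat L$ is replaced by $\hat L_+$ in $q$. With this replacement, $|\widehat C|\asymp_p n^{-1/4}$ if $k=O(\sqrt n)$ and $\|\beta_{A^c}\|=O(n^{-1/4})$.*

*Remark 2.* The rate (2.7) is that of ZLZ's Theorem 2. We use only the upper half of their sparse Riesz condition, and do not need $k=o(n)$ or $\|\beta_{A^c}\|=o(1)$.

Truncating $\hat L$, as ZLZ do in their Remark 5, enlarges the set and so preserves honesty. The lower bound in $\asymp_p$ can fail without it. Indeed, if $k=1$ and $\beta=0$, then $\sqrt d\,\hat L$ converges in law to $\mathcal N(0,2)$. With positive limiting probability we then have $q\le0$, and hence $|\widehat C|=2r_A\asymp n^{-1/2}$.

### 2.4 Multiple candidate sets

The pivot $T_d$ also handles a choice among several candidates $A_1,\dots,A_M$. Let $k_{\max}=\max_m\operatorname{rank}(X_{A_m})$ and $x=\log(4M/\alpha)$. Define $\widehat C_m$ by (2.4) for $A=A_m$, now with
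$$r_A^2=\frac{c_1\sigma^2}{n}\big(k+2\sqrt{kx}+2x\big),\qquad r_\perp^2=\frac{c_2\sigma^2}{n}\big(d\hat L+10\sqrt{dx}\big)_+.\tag{2.8}$$

**Theorem 3.** *Let $1/c_1+1/c_2=1$, let each $A_m$ be independent of $(y,X)$, and let $36x\le n-k_{\max}$. Then for every $\beta\in\mathbb R^p$,*
$$\mathbb P_\beta\{X\beta\in\widehat C_m\text{ for all }m\}\ge1-\alpha.$$
*In particular, any data-dependent choice among the $\widehat C_m$ has coverage at least $1-\alpha$.*

*Remark 3.* ZLZ's Theorem 5 assumes $M=o((n-k_{\max})^2)$, which implies our condition for large $n$. Their $r_\perp^2$ has a constant multiple of $M^{1/4}$ where ours has $10\sqrt x\le10(4/\alpha)^{1/4}M^{1/4}$.

Their $r_A^2$ lacks the term $2x$, and this term cannot simply be dropped. Take $c_1=c_2=2$ and $M=n$ singletons indexing nonzero orthogonal columns. Without the term, simultaneous coverage requires $n$ independent $\chi^2_1$ variables all to lie below $2+4\sqrt x=O(\sqrt{\log n})$. The probability of this tends to zero.

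## 3 Competing proofs

We know of three other ways to control $\Delta$. In describing them we take $\sigma=1$.

### 3.1 Moment inequalities

The method of Li (1985, 1989) is written out by ZLZ in the proof of their Lemma 4. It starts from
$$\Delta=\big(\|\varepsilon\|^2-d\big)-\frac{2d}{\|y\|^2}\Big\{\langle\varepsilon,\mu\rangle+\big(\|\varepsilon\|^2-d\big)\Big\}.$$
Four events are then controlled: one for the first term, one for the denominator, and one for each term in braces. The last three depend on $\mu$. Each of them needs a moment bound, which ZLZ take from Whittle (1960), and a check that the result is uniform in $\|\mu\|$. For Gaussian noise and one candidate set, variances can replace Whittle's inequality, but the splitting and the uniformity checks remain. Lemma 1 needs none of these steps.

### 3.2 Normal approximation

Beran (1995) calibrates Stein confidence balls by asymptotic approximation and by the bootstrap, and Beran and Dümbgen (1998) treat more general shrinkage rules. This approach gives asymptotically exact levels. However, the limiting variance depends on the mean, so uniformity must be argued separately. The law of $T_d$ is free of the mean for each $d$.

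### 3.3 The second-order Stein formula

Stein (1981) and Bellec and Zhang (2021, Theorem 3.1) compute the mean squared error of the unbiased risk estimate by integrating by parts twice. To deduce (2.2), one checks the Sobolev regularity of $y\mapsto y/\|y\|^2$, computes its Jacobian, and bounds inverse moments of $\|y\|^2$ uniformly in $\mu$. One must also pass from the exactly unbiased estimate $d-(d-4)B$ to $d\hat L$. Identity (1.3) involves no differentiation or integration.

## 4 Discussion

The uniformity behind the honesty of the two-step Stein set comes from a deterministic fact: a reflection preserves length. With the noise fixed, moving $\mu$ along its own line changes the direction of $u-2By$ and nothing else in (1.3). The Cauchy–Schwarz inequality discards that direction.

This has a cost in the explicit constant of Lemma 1, which is not the smallest valid one. Theorem 1 loses nothing, since it holds for every valid constant. Our argument is also specific to the setting of that theorem, namely Gaussian noise and shrinkage toward a subspace. Li's method extends to other noise distributions and to general linear smoothers, and we make no claim about those cases.

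## Appendix A: Proofs

**Proof of Lemma 1.** Rescale so that $\sigma=1$. Fix a unit vector $e$ with $\mu\in\mathbb Re$, and write $\varepsilon=Ze+w$ with $w\perp e$. Then $Z\sim\mathcal N(0,1)$ and $S=\|w\|^2\sim\chi^2_{d-1}$ are independent. Let $u=(d/S)\,w$. Since $w\perp\mu$,
$$\langle u,\varepsilon\rangle=\langle u,y\rangle=B\|y\|^2=d.$$
These three equalities and $\hat\mu-\mu=\varepsilon-By$ give
$$\Delta=\|\varepsilon\|^2-2B\langle\varepsilon,y\rangle-d+2Bd=\langle\varepsilon-u,\ \varepsilon-2By\rangle,$$
$$\|u-2By\|^2=\|u\|^2-4Bd+4Bd=\|u\|^2.$$
Write $\varepsilon-2By=(\varepsilon-u)+(u-2By)$. The Cauchy–Schwarz inequality yields
$$|\Delta|\le\|\varepsilon-u\|\big(\|\varepsilon-u\|+\|u\|\big).$$
This is (2.3), because $\|u\|=d/\sqrt S$ and $\|\varepsilon-u\|^2=Z^2+(1-d/S)^2S=R^2$.

The law of $T_d$ does not involve $\mu$. As $d\to\infty$, we have $S/d\to1$ in probability and $(S-d)/\sqrt d\to\mathcal N(0,2)$ in law. Hence $T_d/\sqrt d$ converges in law to $(Z_1^2+2Z_2^2)^{1/2}$, where $Z_1,Z_2$ are independent standard normal variables. The left side of (2.2) is therefore at most
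$$\mathbb P\{2\chi^2_2\ge c^2\}=e^{-c^2/4},$$
which equals $\alpha$ at $c=2\sqrt{\log(1/\alpha)}$. $\square$

**Proof of Theorem 1.** In an orthonormal basis of the range of $P_A^\perp$, we have $y_\perp\sim\mathcal N_d(\mu_\perp,\sigma^2\mathbf I_d)$. Define $\Delta$ by (2.1) for this vector, and consider the event
$$\|P_A\varepsilon\|^2\le\sigma^2\chi^2_{k,\alpha/2}\quad\text{and}\quad\Delta\le c\sqrt d.$$
On this event the two fractions in (2.4), evaluated at $\nu=\mu$, are at most $1/c_1$ and $1/c_2$. Thus $\mu\in\widehat C$.

The first condition fails with probability at most $\alpha/2$, since $\|P_A\varepsilon\|^2\sim\sigma^2\chi^2_k$. By (2.2), the second fails with probability at most $\alpha/2+o(1)$ as $d\to\infty$, where the $o(1)$ depends on $(X,A,\beta)$ only through $d$. This proves (1.2).

Formula (2.5) follows from $|\widehat C|^2=4(r_A^2\vee q)$ and $\|y_\perp\|^2/\sigma^2\sim\chi^2_d(\rho)$. $\square$

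In the next two proofs, $Q=\|y_\perp\|^2/\sigma^2\sim\chi^2_d(\rho)$, so that $B=d/Q$.

**Proof of Lemma 2.** Put $a=r_A^2$, so that $D=4(a\vee\mathbb Eq)$. We have
$$\mathbb E(a\vee q)=a+\mathbb E(q-a)_+=\mathbb Eq+\mathbb E(a-q)_+.$$
This gives the lower bound, with equality exactly when $q\le a$ almost surely or $q\ge a$ almost surely. Since $Q$ has a positive density on $(0,\infty)$, the support of $q$ is $(-\infty,\bar q]$. Equality is therefore equivalent to $a\ge\bar q$.

For the upper bound, note that
$$a\vee q\le(a\vee\mathbb Eq)+(q-\mathbb Eq)_+,\qquad q-\mathbb Eq=c_2\sigma^2(d/n)(\mathbb EB-B).$$
Let $b=d/\mathbb EQ$, so that $b\le\mathbb EB$ by Jensen's inequality. Then
$$\mathbb E(\mathbb EB-B)_+=\mathbb E(B-\mathbb EB)_+\le\mathbb E|B-b|=\frac{\mathbb E\{B\,|Q-\mathbb EQ|\}}{\mathbb EQ}\le\Big\{\mathbb EB^2\cdot\frac{2d+4\rho}{(d+\rho)^2}\Big\}^{1/2}.$$
The last fraction is at most $2/d$. The variable $S$ in the proof of Lemma 1 satisfies $S\le Q$, so for $d\ge10$
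$$\mathbb EB^2\le d^2\,\mathbb ES^{-2}=\frac{d^2}{(d-3)(d-5)}\le3.$$
Hence $\mathbb E|\widehat C|^2-D\le4\sqrt6\,c_2\sigma^2\sqrt d/n$, and $4\sqrt6<10$. $\square$

**Proof of Theorem 2.** It suffices to treat the larger radius, computed from $\hat L_+$. We have
$$d\hat L_+=\frac dQ\,(Q-d)_+\le(Q-d)_+\le\rho+|Q-\mathbb EQ|,$$
and therefore
$$\mathbb E(d\hat L_+)\le\rho+\sqrt{2d+4\rho}\le2\rho+3\sqrt n.$$
Markov's inequality gives $\chi^2_{k,\alpha/2}\le2k/\alpha$. Substituting both bounds into $|\widehat C|^2\le4(r_A^2+r_\perp^2)$ proves (2.6).

Since $P_A^\perp X_A=0$,
$$\|\mu_\perp\|^2\le\|X_{A^c}\beta_{A^c}\|^2\le c^*n\|\beta_{A^c}\|^2.$$
Now (2.7) follows from (2.6) and Markov's inequality. Finally, the truncated radius satisfies $r_\perp^2\ge c_2\sigma^2c\sqrt d/n$, which is of order $n^{-1/2}$ when $k=O(\sqrt n)$. $\square$

**Proof of Theorem 3.** We use the standard bound $\mathbb P\{Z^2>2x\}\le e^{-x}$ and Lemma 1 of Laurent and Massart (2000), by which, for $j\ge1$ and $x>0$,
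$$\mathbb P\{\chi^2_j\ge j+2\sqrt{jx}+2x\}\le e^{-x},\qquad\mathbb P\{\chi^2_j\le j-2\sqrt{jx}\}\le e^{-x}.$$
Fix a candidate $A$ and apply Lemma 1 to $y_\perp$. Since $1\le x\le d/36$, with probability at least $1-3e^{-x}$ we have
$$Z^2\le2x,\qquad|S-d|\le2\sqrt{dx}+2x\le3\sqrt{dx}\le d/2.$$
On this event $R^2\le20x$ and $d^2/S\le2d$, so
$$|\Delta|\le20x+\sqrt{40dx}\le\big(\tfrac{20}{6}+\sqrt{40}\big)\sqrt{dx}\le10\sqrt{dx}.$$
Also, $\|P_A\varepsilon\|^2\le\sigma^2(k+2\sqrt{kx}+2x)$ with probability at least $1-e^{-x}$. As in the proof of Theorem 1, each $\widehat C_m$ thus misses $\mu$ with probability at most $4e^{-x}=\alpha/M$. Sum over $m$. $\square$
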